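# A Short Proof of Asymptotic Normality and Normalization Rates in the Two-Way Semi-Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The two-way semi-linear model describes $n$ microarrays on $J$ genes through gene effects and one unknown normalization curve per array. Huang, Wang and Zhang (2005) proved that, as $J\to\infty$ with $n\ge2$ unrestricted, the least squares gene effects are asymptotically normal uniformly over contrasts, and the estimated curves converge as fast as if the gene effects were known. They assume independent arrays with exchangeable intensities, design leverages bounded away from one, approximation spaces of dimension $o(J^{1/2})$, and vanishing approximation error. The first conclusion also assumes Gaussian errors with covariance bounded below, and the second assumes error covariance bounded above. We give a short, self-contained proof of both results under these conditions. Gene effects and curves are treated together as the coefficients of one linear regression, and the Cauchy–Schwarz inequality shows that its design is well conditioned with high probability. Both results then follow from the least squares formula and symmetry among the genes, with explicit finite sample bounds.

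KEY WORDS: exchangeability; high-dimensional data; least squares; microarray; normal approximation; semiparametric regression.

## 1. Introduction

The log-ratios measured on a two-color microarray carry a bias that varies with spot intensity and from one array to the next. Normalization is the estimation and removal of this bias. Its statistical difficulty is that the bias must be separated from thousands of gene effects, often on the basis of only a few arrays.

Yang, Dudoit, Luu and Speed (2001) estimated the bias by smoothing each array separately. Kerr, Martin and Churchill (2000) fitted gene and array effects together, with corrections that do not depend on intensity. Fan, Peng and Huang (2005) analyzed semilinear models built around within-array replication. Huang, Wang and Zhang (2005), cited below as HWZ, fitted the gene effects jointly with a separate curve for each array, in the two-way semi-linear model (TW-SLM). As HWZ explain, the earlier analysis by Huang and Zhang (2005) needs the number of arrays to be large relative to the number of basis functions. The theory of HWZ has no such restriction. Its main result, their Theorem 2, is a normal approximation that is uniform over contrasts of the gene effects, and their Theorem 3 gives rates for the curves. Their proof is the only one we know in this generality.

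That proof eliminates the curves and studies the information operator for the gene effects, a sum of random tensor products. We keep the curves in the regression. The gene effects and the curves then span two subspaces, and expanding one squared norm shows that the angle between them is bounded away from zero with high probability. After this step, the two theorems concern two blocks of coordinates of an ordinary least squares estimator. Under the conditions of HWZ, this gives both theorems with explicit error bounds. The only change of substance is that the rate for the curves must count the constant basis function; Section 3.2 shows why.

Section 2 sets up the model and the estimator. Section 3 states the results and compares the two proofs. Section 4 shows by example that the dimension condition cannot be relaxed in general, and Section 5 comments on the scope of the argument. All proofs are in the Appendix.

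## 2. The model and the estimator

For vectors and matrices we write $\langle a,b\rangle=\operatorname{tr}(a'b)$ and $\|a\|^2=\langle a,a\rangle$. Let $\mathbf 1=(1,\dots,1)'\in\mathbb R^J$, with $J\ge2$, and let $C=I_J-\mathbf 1\mathbf 1'/J$.

**2.1. The two-way semi-linear model.** Let $y_i,x_i\in\mathbb R^J$ hold the log-ratios and the average log-intensities of array $i$. The TW-SLM is

$$y_i=\beta z_i+f_i(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The design vectors $z_i\in\mathbb R^d$ and the curves $f_i$ are nonrandom, and $f_i$ acts on each coordinate of $x_i$. The matrix $\beta$ of gene effects lies in $\Omega=\{B\in\mathbb R^{J\times d}:\mathbf 1'B=0\}$. A subscript $x$ on $E$, $P$ or $\operatorname{Var}$ denotes conditioning on $x=(x_1,\dots,x_n)$. Given $x$, the errors $\varepsilon_i$ are independent, with mean zero and covariance matrices $\Sigma_i$.

**2.2. The semiparametric least squares estimator.** Let $S_i$ be a finite-dimensional linear space of functions that contains the constants, such as a spline space. Put $L_i=\{f(x_i):f\in S_i\}\subset\mathbb R^J$, and let $Q_i$ be the orthogonal projection onto $L_i$. The estimator $(\widehat\beta,\widehat f_1(x_1),\dots,\widehat f_n(x_n))$ minimizes

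$$\sum_{i=1}^n\|y_i-Bz_i-g_i\|^2\quad\text{over } B\in\Omega,\ g_1\in L_1,\dots,g_n\in L_n. \tag{2}$$

Ties are resolved by taking the $B$ of least norm. Write $r_i=(I_J-Q_i)f_i(x_i)$ for the approximation errors. The conditional bias and the conditional variance of a contrast $b\in\Omega$ are

$$\widetilde b=E_x\widehat\beta-\beta,\qquad \sigma^2(b)=\operatorname{Var}_x\langle b,\widehat\beta\rangle .$$

These are the quantities $\widetilde b_{J,n}$ and $\sigma^2_{J,n}(b)$ of HWZ. Indeed, minimizing (2) first over the $g_i$ gives $\widehat\beta=\Lambda^{+}\sum_i(I_J-Q_i)y_iz_i'$, where $\Lambda^+$ is the Moore–Penrose inverse of the operator $\Lambda B=\sum_i(I_J-Q_i)Bz_iz_i'$ on $\Omega$. With $\Pi$ the orthogonal projection onto the kernel of $\Lambda$, substituting (1) yields their expressions

$$\widetilde b=-\Pi\beta+\Lambda^+\sum_i r_iz_i',\qquad \sigma^2(b)=\sum_i\big\|\Sigma_i^{1/2}(I_J-Q_i)(\Lambda^+b)z_i\big\|^2. \tag{3}$$

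The proofs of the theorems do not use (3).

## 3. Theoretical results

We work with the four conditions of HWZ. Limits are taken as $J\to\infty$, with $d$ and the constants $\kappa$ and $\sigma_*$ below fixed. The number of arrays may stay fixed or grow at any rate.

**Condition I:** *The vectors $x_1,\dots,x_n$ are independent, and each has exchangeable coordinates. The space $S_i$ is determined by $z_1,\dots,z_n$ and the unordered values of $x_i$.*

The word "unordered" makes explicit what HWZ use when they treat $Q_i$ as exchangeable. It covers knots placed according to the range or the quantiles of $x_i$.

**Condition II:** *The matrix $Z=\sum_i z_iz_i'$ is nonsingular, and the numbers $h_{ik}=z_i'Z^{-1}z_k$ satisfy $\max_i h_{ii}\le\kappa<1$.*

In the direct comparison design $z_i=1$, this holds with $\kappa=1/2$ for every $n\ge2$.

**Condition III:** *$K\equiv\max_i E(\operatorname{tr}Q_i-1)=o(J^{1/2})$.*

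**Condition IV:** *$\rho\equiv\max_i E\|r_i\|^2/(J-1)\to0$.*

Our finite sample bounds need only Conditions I and II. They involve $\rho$ and the two numbers

$$\delta=\frac{1-\kappa}{4},\qquad p=\frac{dK^2}{4\delta^2(J-1)}.$$

Condition III says exactly that $p\to0$.

**3.1. Distribution of the estimated gene effects.** Let $T_b=\langle b,\widehat\beta-\beta\rangle/\sigma(b)$, with any value assigned when $\sigma(b)=0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume Conditions I and II. For every nonzero $b\in\Omega$ and every $c>0$,*

$$E\min\left(1,\frac{\langle b,\widetilde b\rangle^2}{c\operatorname{tr}(bZ^{-1}b')}\right)\le p+\frac{d\rho}{\delta^2c}. \tag{4}$$

*If in addition the $\varepsilon_i$ are normal given $x$, with $\Sigma_i\ge\sigma_*^2I_J$ for some $\sigma_*>0$, then*

$$\sup_{t\in\mathbb R}|P(T_b\le t)-\Phi(t)|\le p+\frac{(d\rho)^{1/2}}{\delta\sigma_*}. \tag{5}$$

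The right sides do not depend on $b$, $\beta$ or $n$. Under Conditions III and IV, the bound (5) tends to zero, and so does (4) whenever $c/\rho\to\infty$. These are the two assertions of Theorem 2 of HWZ.

HWZ anticipated that normality of the errors could be dropped when the number of arrays grows. The same proof gives this under a third moment condition.

**Corollary 1.** *Assume Conditions I and II and $\Sigma_i\ge\sigma_*^2I_J$. In place of normality, suppose that $E_x|v'\varepsilon_i|^3\le\tau^3\|v\|^3$ for all $i$ and all $v\in\mathbb R^J$. Then (5) holds with $c_0(\tau/\sigma_*)^3(\max_ih_{ii}/\delta)^{1/2}$ added to its right side, where $c_0$ is an absolute constant.*

**3.2. Convergence rates of the normalization curves.**

**Theorem 2.** *Assume Conditions I and II, and let $\Sigma_i\le(\sigma^*)^2I_J$ for some $0<\sigma^*<\infty$. For every $M>0$,*

$$\max_{i\le n}P\left\{\frac{\|\widehat f_i(x_i)-f_i(x_i)\|^2}{J}>M\left(\rho+\frac{(\sigma^*)^2(K+1)}{J}\right)\right\}\le p+\frac{2d}{\delta^2M}. \tag{6}$$

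Under Condition III, the right side vanishes as $J\to\infty$ and then $M\to\infty$. This is Theorem 3 of HWZ. In particular, suppose also that $\sigma^*$ is fixed, $K=O(J^{1/(2\alpha+1)})$ and $\rho=O(J^{-2\gamma/(2\alpha+1)})$, with $0<\gamma\le\alpha$. Then $\|\widehat f_i(x_i)-f_i(x_i)\|^2/J=O_P(J^{-2\gamma/(2\alpha+1)})$ uniformly in $i$.

HWZ write $K$ where (6) has $K+1$. The two forms are equivalent whenever $K$ is bounded away from zero. In general the extra term is necessary: the coordinates of $\widehat f_i(x_i)-f_i(x_i)$ have the same average as those of $\varepsilon_i$, so the error need not vanish when $K=\rho=0$.

**3.3. Conditioning of the joint design.** Both theorems rest on the following fact.

**Proposition 1.** *Assume Conditions I and II. There is an event $G$, determined by $x$ and invariant under relabeling of the genes, with $P(G^c)\le p$. On $G$, for all $B\in\Omega$ and $g_i\in L_i$,*

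$$\delta\Big(\|BZ^{1/2}\|^2+\sum_i\|g_i\|^2\Big)\le\sum_i\|Bz_i+g_i\|^2\le2\Big(\|BZ^{1/2}\|^2+\sum_i\|g_i\|^2\Big). \tag{7}$$

Thus (2) has a unique minimizer on $G$. Minimizing the middle of (7) over the $g_i$ gives $\langle B,\Lambda B\rangle\ge\delta\|BZ^{1/2}\|^2$. The invertibility of the information operator, Proposition 1(ii) of HWZ, is therefore a consequence of our argument and not an input to it.

**3.4. Relationship to earlier arguments.** HWZ invert $\Lambda$ by means of a variational formula for the largest eigenvalue of a sum of nonnegative-definite matrices, a perturbation bound derived from it, and trace identities for tensor products. They bound the bias by decomposing the contrast and permuting it at random. They then reach the curves through a second calculation with $\Lambda^+$ and a sandwich covariance operator.

None of these steps is needed here. In the joint regression, the quantity to control is $\|\sum_ig_iz_i'\|^2$ for centered $g_i$, and it can be expanded directly, as in (9) below. The curves are coordinates of the same estimator as the gene effects, so one bias bound and one variance bound serve both theorems. Symmetry is applied to the bias itself, which requires no auxiliary randomization.

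The probabilistic ideas that remain are due to HWZ, and we reprove each of them. They are the formula for the mean of an exchangeable matrix (their Lemma 3), the overlap statistic $\zeta$ and its second moment, the orthogonality of approximation errors across arrays (their Lemma 4), and the use of exchangeability to spread the bias over contrasts.

Inequality (9) is a block version of the estimate behind the inequality of Boas (1941) and Bellman (1944); see Dragomir (2003, Corollary 1). Passing from an angle between subspaces to an equivalence of norms is familiar in additive regression; see Stone (1985), Bickel, Klaassen, Ritov and Wellner (1993, Appendix A.4) and Wahl (2014, Lemma 1). Working on an event where the Gram matrix is well conditioned is standard for series estimators (Newey 1997).

## 4. An example

The threshold $J^{1/2}$ in Condition III is that of the birthday problem. Take $n=2$, $d=1$, $z_i=1$ and $f_i=0$, with independent uniform intensities. For an integer $1\le K\le J/2$, let $S_i$ consist of the step functions that may jump only at the midpoints between consecutive values among the $K+1$ smallest coordinates of $x_i$. Conditions I, II and IV hold.

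The space $L_i$ is spanned by $\mathbf 1$ and the coordinate vectors $e_j$, $j\in D_i$, where $D_1$ and $D_2$ are independent uniform $K$-subsets of the genes. These sets intersect with probability at least $1-(1-K/J)^K\ge1-e^{-K^2/J}$. If $j$ belongs to both, then $Ce_j\in L_1\cap L_2$, so $\Lambda Ce_j=0$.

Choose $b\in\Omega$ with no zero coordinate, and let $\beta=sb$ with $s>0$. When the sets intersect, (3) gives

$$|\langle b,\widetilde b\rangle|=s\|\Pi b\|^2\ge s\min_jb_j^2.$$

For any $c>0$ and all large $s$, the left side of (4) is therefore at least $1-e^{-K^2/J}$. With $\beta$ unrestricted, Condition III cannot be replaced by $K=O(J^{1/2})$, and the order $K^2/J$ of the term $p$ cannot be improved.

## 5. Discussion

The proof separates the roles of the four conditions. Condition II controls the diagonal terms in (9), and Conditions I and III control the off-diagonal terms. The approximation errors produce a total squared bias of order $J\rho$, and Condition I divides it among $J-1$ directions. For this reason Condition IV requires no rate.

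Like the theorems of HWZ, our results concern least squares projections and standardize by the true conditional variance. We have not treated estimated variances, the extension to general smoothing matrices that HWZ mention, or their algorithm for computing $\Lambda^+b$.

## 6. Appendix

Proposition 1 is proved first, followed by the two theorems and the corollary.

Replace $(z_i,\beta,b)$ by $(Z^{-1/2}z_i,\ \beta Z^{1/2},\ bZ^{-1/2})$. This preserves the $h_{ik}$ and the fitted curves. It also preserves $\langle b,\widehat\beta-\beta\rangle$ whenever (2) has a unique minimizer, which is the only case in which we examine the estimator. We may thus assume $Z=I_d$, so that

$$h_{ik}=z_i'z_k,\qquad \sum_ih_{ii}=\sum_{i,k}h_{ik}^2=d,\qquad \sum_i\|Bz_i\|^2=\|B\|^2.$$

Relabeling the genes means replacing every $x_i$ by $Ux_i$, for one permutation matrix $U$. By Condition I, this preserves the law of $x$ and sends $L_i$, $Q_i$ and $r_i$ to $UL_i$, $UQ_iU'$ and $Ur_i$.

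**Lemma 1.** *Let $A$ be an integrable random $J\times J$ matrix with $A\mathbf 1=0$. If $UAU'$ has the law of $A$ for every permutation matrix $U$, then $EA=(E\operatorname{tr}A)\,C/(J-1)$.*

**Proof.** By symmetry, $EA$ is a linear combination of $I_J$ and $\mathbf 1\mathbf 1'$. It annihilates $\mathbf 1$, so it is a multiple of $C$. Taking traces identifies the multiple. ∎

**Proof of Proposition 1.** Since $\mathbf 1\in L_i$, the matrix $A_i=Q_i-\mathbf 1\mathbf 1'/J$ is an orthogonal projection with $A_i\mathbf 1=0$. Define

$$\zeta^2=\sum_{i\ne k}h_{ik}^2\|A_iA_k\|^2,\qquad G=\{\zeta\le2\delta\}.$$

Relabeling leaves $\zeta$ unchanged. For $i\neq k$, independence and Lemma 1 give

$$E\|A_iA_k\|^2=\operatorname{tr}(EA_i\,EA_k)\le K^2/(J-1). \tag{8}$$

Hence $E\zeta^2\le dK^2/(J-1)$, and $P(G^c)\le p$ by Markov's inequality.

Given $g_i\in L_i$, put $v_i=Cg_i$. Then $v_i=A_iv_i$, so $|v_i'v_k|\le\|A_iA_k\|\,\|v_i\|\,\|v_k\|$. Applying the Cauchy–Schwarz inequality to the terms with $i\ne k$, we obtain

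$$\Big\|\sum_iv_iz_i'\Big\|^2=\sum_{i,k}h_{ik}\,v_i'v_k\le(\kappa+\zeta)\sum_i\|v_i\|^2. \tag{9}$$

On $G$ we have $\kappa+\zeta\le1-2\delta\le(1-\delta)^2$. Since $\mathbf 1'B=0$,

$$\sum_i\|Bz_i+g_i\|^2=\|B\|^2+\sum_i\|g_i\|^2+2\Big\langle B,\sum_iv_iz_i'\Big\rangle .$$

By (9) and $\|v_i\|\le\|g_i\|$, the last term is at most $(1-\delta)(\|B\|^2+\sum_i\|g_i\|^2)$ in absolute value. This proves (7). ∎

We now write (1) as a linear regression. Give $\Theta=\Omega\times L_1\times\dots\times L_n$ its Euclidean inner product, and define $X:\Theta\to(\mathbb R^J)^n$ by $X(B,g_1,\dots,g_n)=(Bz_i+g_i)_{i\le n}$. Stacking the arrays, we have

$$y=X\theta+r+\varepsilon,\qquad \theta=\big(\beta,\,Q_1f_1(x_1),\dots,Q_nf_n(x_n)\big).$$

Let $X'$ be the adjoint of $X$. By (7), the eigenvalues of $\Gamma=X'X$ lie in $[\delta,2]$ on $G$. On this event the minimizer $\widehat\theta$ of (2) satisfies

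$$\widehat\theta-\theta=m+\Gamma^{-1}X'\varepsilon,\qquad m=\Gamma^{-1}X'r. \tag{10}$$

Set $m=0$ off $G$. We may assume $\rho<\infty$, since otherwise the remaining claims are trivial.

**Lemma 2.** *Assume Conditions I and II.*

(i) *$E\|m\|^2\le d(J-1)\rho/\delta^2$.*

(ii) *On $G$, let $a\in\Theta$. Then $\operatorname{Var}_x\langle a,\widehat\theta\rangle$ is at least $\sigma_*^2\|a\|^2/2$ if all $\Sigma_i\ge\sigma_*^2I_J$, and at most $(\sigma^*)^2\|a\|^2/\delta$ if all $\Sigma_i\le(\sigma^*)^2I_J$.*

**Proof.** (i) Since $r_i\perp L_i$ and $\mathbf 1\in L_i$, we have $X'r=(R,0,\dots,0)$ with $R=\sum_ir_iz_i'\in\Omega$. Thus $\|m\|\le\|R\|/\delta$. The coordinates of $r_i$ are exchangeable and sum to zero, so $Er_i=0$. The $r_i$ are independent, and therefore

$$E\|R\|^2=\sum_ih_{ii}E\|r_i\|^2\le d(J-1)\rho.$$

(ii) By (10), $\langle a,\widehat\theta-\theta-m\rangle=\sum_iu_i'\varepsilon_i$, where $u=X\Gamma^{-1}a$. The conditional variance of this sum is $\sum_iu_i'\Sigma_iu_i$, and $\|u\|^2=\langle a,\Gamma^{-1}a\rangle$ lies between $\|a\|^2/2$ and $\|a\|^2/\delta$. ∎

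**Proof of Theorem 1.** Let $W$ be the $\Omega$-component of $m$. By (10), $W=\widetilde b$ on $G$. On this event, $m$ is the unique minimizer of $\sum_i\|r_i-Bz_i-g_i\|^2$ over $\Theta$. Since $G$ is invariant, relabeling the genes sends $W$ to $UW$, and so $UW$ has the law of $W$.

Let $w_\ell$ and $b_\ell$ be the columns of $W$ and $b$. Lemma 1, applied to $w_\ell w_\ell'$, gives $E(b_\ell'w_\ell)^2=\|b_\ell\|^2E\|w_\ell\|^2/(J-1)$. The triangle inequality in $L^2$, the Cauchy–Schwarz inequality and Lemma 2(i) now yield

$$\big(E\langle b,W\rangle^2\big)^{1/2}\le\sum_{\ell=1}^d\|b_\ell\|\left(\frac{E\|w_\ell\|^2}{J-1}\right)^{1/2}\le\|b\|\left(\frac{E\|W\|^2}{J-1}\right)^{1/2}\le\frac{\|b\|(d\rho)^{1/2}}{\delta}. \tag{11}$$

Bounding the minimum in (4) by its second argument on $G$, and by 1 off $G$, proves (4).

For (5), apply Lemma 2(ii) with $a=(b,0,\dots,0)$ to get $\sigma(b)\ge\sigma_*\|b\|/\sqrt2$ on $G$. On this event, $T_b$ is conditionally normal with variance 1 and mean $\mu=\langle b,W\rangle/\sigma(b)$. Since $\Phi'\le1/2$,

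$$|P_x(T_b\le t)-\Phi(t)|=|\Phi(t-\mu)-\Phi(t)|\le\frac{|\langle b,W\rangle|}{\sigma_*\|b\|}.$$

Off $G$, the left side is at most 1. Taking expectations and using (11) proves (5). ∎

**Proof of Theorem 2.** On $G$, the error $\widehat f_i(x_i)-f_i(x_i)$ is the orthogonal sum of $-r_i$ and the $L_i$-component of $\widehat\theta-\theta$. By (10), the conditional mean of this component has norm at most $\|m\|$. By Lemma 2(ii), each of its $\operatorname{tr}Q_i$ coordinates in an orthonormal basis of $L_i$ has conditional variance at most $(\sigma^*)^2/\delta$. Hence, on $G$,

$$E_x\|\widehat f_i(x_i)-f_i(x_i)\|^2\le\|r_i\|^2+\|m\|^2+(\sigma^*)^2\operatorname{tr}(Q_i)/\delta .$$

By Lemma 2(i), the expectation of the right side is at most $(2d/\delta^2)\{J\rho+(\sigma^*)^2(K+1)\}$. Markov's inequality on $G$, together with $P(G^c)\le p$, proves (6). ∎

**Proof of Corollary 1.** We use the Berry–Esseen theorem (Petrov 1975, Chapter V): if $\xi_1,\dots,\xi_n$ are independent with mean zero and total variance 1, then

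$$\sup_t\Big|P\Big(\sum_i\xi_i\le t\Big)-\Phi(t)\Big|\le c_0\sum_iE|\xi_i|^3 .$$

On $G$, let $(B,g_1,\dots,g_n)=\Gamma^{-1}(b,0,\dots,0)$ and $u_i=Bz_i+g_i$. As in Lemma 2(ii), $T_b-\mu=\sum_iu_i'\varepsilon_i/\sigma(b)$ and $\sigma(b)\ge\sigma_*\|u\|$. Because $X'u=(b,0,\dots,0)$, each $u_i$ is orthogonal to $L_i$, so $u_i=(I_J-Q_i)Bz_i$. By (7), $\|u_i\|^2\le h_{ii}\|B\|^2\le h_{ii}\|u\|^2/\delta$. Therefore

$$\sum_i\frac{E_x|u_i'\varepsilon_i|^3}{\sigma^3(b)}\le\frac{\tau^3}{\sigma_*^3}\,\frac{\max_i\|u_i\|}{\|u\|}\le\frac{\tau^3}{\sigma_*^3}\Big(\frac{\max_ih_{ii}}{\delta}\Big)^{1/2}.$$

On $G$, the probability $P_x(T_b\le t)$ thus differs from $\Phi(t-\mu)$ by at most the stated additional term. The rest of the proof of (5) is unchanged. ∎
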